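\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stable Phase Retrieval from Three Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
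How many diffraction patterns does it take to recover an object by convex
programming, with a sensitivity to noise that does not grow with the size of the
object? We prove that the answer is three. We construct three random phase
plates from which, with high probability and without oversampling, PhaseLift
recovers any fixed object whose brightest pixel is within a constant factor of
the average. The noise amplification is independent of the number of pixels, so
a constant number of photons per pixel suffices for a given accuracy. With two
masks no method has this property. More generally, the minimal number of
patterns for an object of rank $r$ is exactly $2r+1$. It follows that three
orthonormal bases suffice for pure-state tomography with the optimal order of
copies, a quantitative substitute for Wright's conjecture.
\end{abstract}

\section{Introduction}

\subsection{Phase retrieval from few patterns}

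A detector in the far field of an object $x\in\C^n$ records the squared modulus
of its Fourier transform. To recover the lost phase, Cand\`es, Eldar, Strohmer
and Voroninski \cite{CESV} proposed to record several patterns through known
masks and to search for the matrix $xx^*$ by semidefinite programming, a method
they named PhaseLift. They proved that three designed patterns determine a
generic signal, and saw in simulations that a handful of patterns gives a stable
reconstruction. They left open how many physically realizable patterns provably
suffice for the convex program, and whether it is provably robust to noise.

Uniqueness does not answer these questions. The three patterns of \cite{CESV}
reveal the phase differences between neighboring frequencies along a cycle.
Twisting the phase once around the cycle can change the signal completely, yet
it changes the data by a relative amount $O(1/n)$. The aim of this paper is to
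find the smallest number of patterns for which there is no such loss.

\subsection{Existing guarantees}

With independent Gaussian sensing vectors, PhaseLift is exact and stable from
$O(n)$ intensities \cite{CSV,CL}, and positivity alone does the work of trace
minimization \cite{DH}. Diffraction patterns are harder because the $n$
intensities of a pattern share one mask. For independent random masks and a
fixed signal, the sufficient number of patterns went from $O(\log^4n)$
\cite{CLS} to $O(\log^2n)$ \cite{GKK} and recently to $O(\log n)$ \cite{HL},
which is optimal for masks with erasures. Stability came later \cite{HWZ}. The
best bound we know, due to Cai, Jin, Wu and Xia \cite{CJWX}, uses $O(\log n)$
patterns and amplifies noise by a factor $\log^2n$ relative to the Gaussian
model.

Among designed masks, $O(\log n)$ masks built from an expander determine every
signal \cite{BCM}. Two twofold oversampled patterns make the convex program
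exact for nonvanishing signals \cite{JEH}, without a dimension-free error bound.

A phase plate followed by a Fourier transform is unitary, so the problem is also
one of quantum tomography. Wright's conjecture \cite{Vogt}, discussed in
\cite{CESV}, asserts that three orthonormal bases determine every pure state. It
is false for $n\ge5$ \cite{CHST}. Five bases suffice for convex recovery
\cite{CHKST}, and $4r+1$ bases for generic states of rank $r$ \cite{BDK}, with
stability constants that are not controlled as $n$ grows. A sufficiently large
constant number of Haar-random bases also suffices \cite{Vor}.

\subsection{Three phase plates}

We show that three phase plates, and $2r+1$ in rank $r$, give exact recovery and
dimension-free stability, and that no smaller number does. Like the results for
random masks, the guarantee concerns a fixed object. Unlike them, it assumes
that the object is incoherent in the sense of matrix completion. Some such
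assumption is needed, since phase plates cannot locate a single bright pixel.

Our masks compare neighboring frequencies, as in \cite{CESV}. This determines
the spectrum up to a slowly varying factor, and there is no pattern left to fix
that factor. We therefore hide a fourth measurement, which couples all
frequencies, in a faint perturbation of the third mask. The local measurements
and positivity force the residual of this hidden measurement to have a known
sign on a positive fraction of the detector. We show that its average there
vanishes, so that the residual itself vanishes there. This removes all errors
except those concentrated on few frequencies, and an uncertainty principle
proved scale by scale removes the rest.

\subsection{Precedents}

Interfering the spectrum with its own translates is the idea of \cite{CESV}, and
using long-range comparisons for stability is that of \cite{BCM}. Completing a
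positive matrix of rank $r$ from a band of width $r$ appears in \cite{BDK}. That
a weak phase perturbation measures the divergence of a current is the principle
of transport-of-intensity imaging \cite{Teague}. Our proof uses Maurey's
sampling argument at several scales, as in \cite{RV,HR}, a decomposition by
duality in the manner of \cite{Gowers}, and the subsequence splitting of Kadec
and Pe{\l}czy\'nski \cite{KP}.

\section{Methodology}

\subsection{The masks}

Pixels $t$ and frequencies $k$ range over
$G=\Z_{n_1}\times\dots\times\Z_{n_d}$, with $n=|G|$ and no condition on the side
lengths. Put $e_k(t)=\exp(-2\pi i\sum_jk_jt_j/n_j)$, and let
$(Fx)(k)=n^{-1/2}\sum_tx(t)e_k(t)$ be the unitary Fourier transform.

Draw independently uniform phases $w(t)$, uniform signs $u(t)=\pm1$, and one
uniform frequency $s\in G$. Write $\chi=e_s$. For a small parameter $\eta>0$,
the three masks are
\[
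w,\qquad w\exp(i\eta^2\Im\chi),\qquad w\exp\bigl(i\eta^2(\Re\chi-\eta u)\bigr).
\]
In rank $r$ we use the $2r+1$ masks $m_l=w\exp(i\eta^2\varphi_l)$, where
\begin{equation}\label{eq:masks}
\varphi_0=0,\qquad \varphi_{2j-1}=\Im\chi^j,\qquad
\varphi_{2j}=\Re\chi^j-\eta u\,1_{j=r},\qquad 1\le j\le r.
\end{equation}

\subsection{Lifting}

Let $M_l$ and $W$ denote multiplication by $m_l$ and $w$. The patterns of $x$
are linear in $X=xx^*$:
\[
\cA(X)=\bigl\{(FM_lXM_l^*F^*)_{kk}\bigr\}_{l,k}.
\]
A matrix $X\succeq0$ of rank $r$ describes a partially coherent field with $r$
modes, or a mixed quantum state. A subspace $V\subset\C^n$ is
\emph{$K$-incoherent} if the diagonal entries of the orthogonal projection onto
$V$ are at most $K/n$. For the span of a unit vector $x$ this means
$\max_t|x(t)|^2\le K/n$. The object may vanish on most of the grid.

\subsection{Recovery by convex programming}

Given $b=\cA(X_0)+e$, let $\hat X$ be any solution of
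\begin{equation}\label{eq:sdp}
\text{minimize}\quad\|\cA(X)-b\|_{\ell_2}\qquad\text{subject to}\quad X\succeq0.
\end{equation}
Each pattern sums to $\Tr X$, so no trace penalty is needed. With $\|\cdot\|_*$
the trace norm, we say that $\cA$ is \emph{$C$-stable at $X_0$} if
\begin{equation}\label{eq:stable}
\|X-X_0\|_*\le C\sqrt n\,\|\cA(X-X_0)\|_{\ell_2}\qquad\text{for all }X\succeq0.
\end{equation}
Then $\|\hat X-X_0\|_*\le2C\sqrt n\|e\|_{\ell_2}$, and recovery is exact when
$e=0$. A flat pattern of unit mass has norm $n^{-1/2}$, so $C$ compares the
relative error with the relative noise.

\section{Theory}

There are two things to prove: that $2r+1$ patterns suffice, and that $2r$ do
not.

\begin{theorem}\label{thm:main}
For all $r,d,K$ there are $\eta_0,C_0>0$ with the following property. Let
$V\subset\C^n$ be a fixed $K$-incoherent subspace of dimension $r$. With
probability at least $1-C_0/n$, for every $\eta\le\eta_0$, the masks
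\eqref{eq:masks} make $\cA$ $\eta^{-4}$-stable at every $X_0\succeq0$ with range
in $V$. The same holds, with constants depending only on $r$ and $d$, if $V$ is
Haar-random and independent of the masks.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $r,d,K,C$. Let $\cA$ be given by any $2r$ masks of modulus at most one. Let
$X_0$ have range $WV$, where $V$ is $K$-incoherent of dimension $r$ and $W$
multiplies by independent uniform phases. With probability tending to one as
$n\to\infty$, uniformly in the masks, \eqref{eq:stable} fails for some $X$ of
rank $r$. The same holds for any $2r$ orthonormal bases if the range of $X_0$ is
Haar-random.
\end{theorem}

The subspace $WV$ is again $K$-incoherent. By averaging, no distribution on $2r$
masks has the property in Theorem \ref{thm:main}. Since the competitor has rank
$r$, the obstruction applies to every reconstruction method.

Our first consequence is that the number of photons need only be proportional to
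the number of pixels.

\begin{corollary}\label{cor:photons}
Take $\eta=\eta_0$ and masks for which the conclusion of Theorem \ref{thm:main}
holds. If $\Tr X_0=1$ and $Nb$ has Poisson entries with means $N\cA(X_0)$, then
\[
\E\|\hat X-X_0\|_*^2\le4(2r+1)\eta_0^{-8}\,n/N.
\]
\end{corollary}

Indeed $\E\|e\|_{\ell_2}^2=(2r+1)/N$. The same upper bound holds when $N$ copies
of a quantum state are measured in each basis, which gives the second
consequence.

\begin{corollary}\label{cor:bases}
For every $r$ there is $C$ such that every $\C^n$ has $2r+1$ orthonormal bases
that are $C$-stable at all states supported in $V$, for all but a fraction $C/n$
of the $r$-dimensional subspaces $V$. After a common Haar-random rotation they
are $C$-stable at any fixed state of rank at most $r$ with probability at least
$1-C/n$. In that case \eqref{eq:sdp} attains mean trace-norm error
$\varepsilon$ from $O_r(n/\varepsilon^2)$ copies.
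\end{corollary}

This follows from the Haar case of Theorem \ref{thm:main} with $G=\Z_n$ and
Fubini's theorem. The order $n/\varepsilon^2$ is optimal among all quantum
measurements \cite{SSW}. For $r=1$ it is attained by three bases.

\subsection{Notation and preliminary estimates}

From now on $G$ carries the uniform probability measure. We write $\av$ for the
average, $|\Omega|$ for the measure of a set, $\|\cdot\|_p$ for the $L^p$ norm,
and $\ip yz=\av(y\bar z)$. For a function $y$ of frequency, put
$\check y=F^{-1}y$. Let $U$ be the operator that multiplies $\check y$ by $u$,
so $U=U^*=U^{-1}$. It acts componentwise on vector-valued functions. The
following class of scalar or $\C^r$-valued functions describes concentration on
small sets:
\[
\cS_\beta=\{g:\|g\|_2\le1,\ \|g\|_1\le\beta\}.
\]
Constants may always depend on $r,d,K$. \emph{With high probability} (w.h.p.)
means with probability at least $1-C/n$, where $C$ may also depend on the
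parameters fixed in the statement.

Let the columns of $X_V$ be an orthonormal basis of $V$, Haar-distributed if $V$
is. Put
\[
a=\sqrt n\,FWX_V .
\]
Its rows are $a(k)\in\C^r$ and its columns $a_1,\dots,a_r$ are orthonormal in
$L^2$. It is independent of $(s,u)$ and has the same law as $-a$. If $f$ is
$L$-Lipschitz on $L^2$, then
\begin{equation}\label{eq:conc}
\mathbb P\bigl(|f(a)-\E f(a)|>\tau\bigr)\le2\exp(-cn\tau^2/L^2).
\end{equation}
In the incoherent case this is Gaussian concentration: $w\mapsto a$ is
$\sqrt{K/n}$-Lipschitz, and a uniform phase is a Lipschitz image of a Gaussian.
In the Haar case it is concentration on the unitary group
\cite[Chapter 5]{Meckes}.

For an integer $B$, cut each orbit of $k\mapsto k+s$ into \emph{blocks} of $B$
consecutive points, leaving fewer than $B$ points over. The restriction of $y$
to a block $b$ is $y_b$, with norm $|y_b|^2=B^{-1}\sum_{k\in b}|y(k)|^2$. A
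function of $b$ is regarded as a function of $k\in b$ that vanishes at the
leftover points. Let $\gamma=(\gamma_j)_{j\in\Z}$ be independent standard
complex Gaussian vectors in $\C^r$.

\begin{lemma}\label{lem:gauss}
Fix $\ell,B,\delta$. W.h.p., $s$ has order at least $1/\delta$, and the
following laws of $(a(k+js))_{|j|\le\ell}$ are within $\delta$ of the law of
$(\gamma_j)_{|j|\le\ell}$ in the bounded Lipschitz metric: the conditional law
given $s$, for each $k$; and the empirical law as $k$ runs over the first points
of the blocks.
\end{lemma}

\begin{proof}
The equation $js=0$ has at most $j^d$ solutions, which gives the first claim.
Let $x_t$ be the rows of $X_V$. Then
$a(k+js)=\sum_tw(t)e_k(t)\chi(t)^jx_t$, and in the incoherent case, for $j\ge1$,
\[
\E_s\Bigl\|\sum_t\chi(t)^jx_t^*x_t\Bigr\|_F^2
=\sum_{j(t-t')=0}|x_tx_{t'}^*|^2\le j^dK^2/n .
\]
By Markov's inequality the conditional covariance is w.h.p.\ as close to the
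identity as we wish. The summands are independent, circularly symmetric and
$O(n^{-1/2})$, so the central limit theorem gives the claim on the conditional
law. In the Haar case it is the classical Gaussian limit for finitely many
entries of a Haar unitary. For the empirical law, apply \eqref{eq:conc} to the
averages of finitely many bounded Lipschitz test functions.
\end{proof}

\begin{lemma}[Maurey]\label{lem:maurey}
If $\beta\le\delta$, every subset of $\{\|g\|_1\le\beta\}$ has a $\delta$-net in
$L^2$ with at most $\exp(Cn\beta/\delta)$ elements.
\end{lemma}

\begin{proof}
The $L^1$ ball lies in the convex hull of $Cn$ point masses of $L^2$ norm
$C\beta\sqrt n$. Put $m=C'n\beta^2/\delta^2$. If $m<1$, one ball of radius
$\delta/2$ covers it. Otherwise, by random sampling, each element is within
$\delta/2$ of an average of $\lceil m\rceil$ of these masses. There are at most
$\exp(Cm\log(2+n/m))\le\exp(Cn\beta/\delta)$ such averages.
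\end{proof}

\subsection{Testing the hidden measurement}

Let $A_k$ be the $(r+1)\times r$ matrix with rows $a(k),\dots,a(k+rs)$, and let
$v_k$ be a unit vector with $v_k^*A_k=0$. Let $\Lambda$ be the matrix, indexed
by $0,\dots,r$, whose only nonzero entries are $\Lambda_{r0}=i$ and
$\Lambda_{0r}=-i$. Put $\sigma_k=v_k^*\Lambda v_k$. For Gaussian rows, $v_k$ is
uniform on the sphere up to phase.

Consider the configurations $(a(k+js))_{|j|\le r}$ for which $A_{k-rs}$ and
$A_k$ have full rank and
\begin{equation}\label{eq:signs}
\sigma_{k-rs}<0<\sigma_k .
\end{equation}
They form an open set invariant under the unitary group of $\C^r$. It is
nonempty: take generic middle rows and let each end row be $\pm ia(k)$ with the
appropriate sign. Fix a nonzero invariant Lipschitz function with values in
$[0,1]$ and compact support in this set, and call its value $\nu(k)$.

Let $a^M=a/\max(1,|a|/M)$. Our model for the slowly modulated versions of $a$ is
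the absolutely convex set
\[
\cY_{B,M}=\{a^M\cdot f:\ f\text{ a $\C^r$-valued function of the block},\
|f|\le M\},
\]
where the dot is bilinear. Finally put
\[
J(y)=\Im(\bar y\,Uy),\qquad
\mu_{p,z}=\Im\bigl(\nu\,\bar a_p\,\rho(Uz)\bigr),\qquad
\rho(\zeta)=\zeta/\sqrt{1+|\zeta|^2/R^2}.
\]
Note that $|\mu_{p,z}|\le CR\nu$, since $a$ is bounded on the support of $\nu$.

\begin{lemma}\label{lem:test}
There are $c,C>0$ and numbers $c_M\in[c,1]$ with the following property. Given
$R,M\ge1$ and $\delta>0$, there is $\beta>0$ such that for each sufficiently
large $B$, w.h.p., the following hold for all $p$, all $y,z\in\cY_{B,M}$,
$\mu\in\{\nu,\mu_{p,z}\}$ and $g\in\cS_\beta$:
\begin{enumerate}
\item[(i)] $|\ip{\Psi}{g}|\le\delta$ for $\Psi=a_p,\ Ua_p,\ Uy,\ U(\mu y),\
\check y$;
\item[(ii)] $\|\nu\Im(\bar a\cdot Ug)\|_1\ge c\|Ug\|_1-\delta$, where $g$ is
$\C^r$-valued;
\item[(iii)] $|\av(\nu J(y))|\le\delta$;
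\item[(iv)] $\bigl|\av(\mu_{p,z}J(y))-\frac{c_M}2\Re(\ip zy\ip y{a_p})\bigr|
\le CR^{-1}\|y\|_2^2\|z\|_2^2+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $C'$ and $c'$ may depend on $R,M,\delta$ but not on $B$ or $\beta$. All the
quantities are $C'$-Lipschitz in $g\in L^2$ and in the functions
$f\in L^\infty$ that define $y$ and $z$. It is therefore enough to consider nets
of $\exp(C'n\beta)$ functions $g$ and $\exp(C'n/B)$ pairs of functions $f$.

Condition on $(s,u)$. For fixed $f$'s, each $\Psi$ in (i) is an odd function of
$a$, because $\mu$ is even. It is $C'$-Lipschitz from $L^2$ to $L^2$, because
the factors $\nu$, $\nu\bar a_p$, $\rho(Uz)$ and $y$ are bounded and Lipschitz.
Thus $\ip\Psi g$ has mean zero, and by \eqref{eq:conc} it exceeds $\delta/2$ in
modulus with probability at most $4e^{-c'n}$. A union bound proves (i) for
$\beta$ small and $B$ large. The same argument proves (ii): the left side is
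Lipschitz in $a$, and its mean is at least $c\|Ug\|_1$ by Lemma
\ref{lem:gauss}.

For (iii) and (iv), apply (i) to $\check y$ with a much smaller tolerance
$\delta'$, and let $\beta'$ be the corresponding parameter. With $D=M^2/\beta'$,
the set $\{|\check y|>D\}$ has measure at most $\beta'^2$, so $\check y$ has
norm at most $\delta'$ on it. Deleting this part gives $y^\flat$ with
$\|y-y^\flat\|_2\le\delta'$ and $\|\check y^\flat\|_\infty\le D$. Define
$z^\flat$ likewise. Now condition on $(s,a)$. Up to an error
$O_{R,M}(\delta')$, the averages in (iii) and (iv) equal
\[
\Xi(u)=\av\bigl(\mu\Im(\bar y\,Uy^\flat)\bigr),\qquad
\mu=\nu\ \text{ or }\ \mu_{p,z^\flat}.
\]
On $[-1,1]^G$ the linear maps $u\mapsto Uy^\flat,Uz^\flat$ have norm at most
$D/\sqrt n$ from $\ell_2$ to $L^2$, and their partial derivatives are pointwise
at most $D/\sqrt n$. Hence $|\nabla\Xi|\le C'/\sqrt n$ and
$|\partial_t^2\Xi|\le C'/n$. The squared changes of $\Xi$ under the $n$ single
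sign flips therefore sum to at most $C'/n$. By concentration on the discrete
cube \cite[Theorem 5.3]{BLM}, $|\Xi-\E\Xi|\le\delta/4$ except with probability
$2e^{-c'n}$. This survives the union bound for large $B$.

It remains to compute $\E\Xi$, which is zero for $\mu=\nu$. In the other case,
$|\rho(\zeta)-\zeta|\le|\zeta|^2/R$ and Khintchine's inequality allow us to
remove $\rho$ at a cost $CR^{-1}\|y\|_2^2\|z\|_2^2$. By the identity
$2\Im\zeta\Im\zeta'=\Re(\zeta\bar\zeta')-\Re(\zeta\zeta')$, what is left is
\[
\tfrac12\Re\bigl(\ip{z^\flat}{y^\flat}\ip y{\nu a_p}\bigr)
-\tfrac12\Re\av(\nu\bar a_p\bar y\,\varpi),\qquad
\varpi(k)=\frac1n\sum_t\check z^\flat(t)\check y^\flat(t)e_k(2t).
\]
The second term is negligible since $\|\varpi\|_2^2\le2^dD^4/n$. For the first,
let $c_M=\E(\nu a^M_p\bar a_p)/\E(a^M_p\bar a_p)$, computed for Gaussian rows.
The numerator is positive and increasing in $M$, so $c\le c_M\le1$. By unitary
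invariance, $(\nu-c_M)\bar a_pa^M$ has mean zero for Gaussian rows. Its values
more than $2r$ steps apart are independent, so its block averages are
$O(MB^{-1/2})$ in mean. Lemma \ref{lem:gauss} and $\|a_p\|_2=1$ transfer this
to the actual blocks. Hence $|\ip y{(\nu-c_M)a_p}|\le C'B^{-1/2}$ on
$\cY_{B,M}$, and (iv) follows.
\end{proof}

\subsection{An uncertainty principle}

A concentrated $g$ can have a concentrated image $Ug$, for instance when
$\check g$ lives on a run where $u$ is constant. The next lemma says that the
peaks of $Ug$ nevertheless cannot be aimed at places where $a$ is atypical.

\begin{lemma}\label{lem:peaks}
Fix $B$. Let $\psi(\alpha,z)$ be a function of a block $\alpha$ of $a$ and a
block $z$ of a scalar or $\C^r$-valued function. Assume that it is positively
homogeneous of degree one in $z$, Lipschitz on $\{|z|\le1\}$, and that
\[
0\le\psi(\alpha,z)\le|z|,\qquad
\max_{|z|=1}\E\,\psi\bigl((\gamma_1,\dots,\gamma_B),z\bigr)^2<\kappa^2 .
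\]
For every $\delta>0$ there is $\beta>0$ such that, w.h.p.,
\[
\|1_\Omega\,\psi(a_b,(Ug)_b)\|_2\le\kappa\|g\|_2+\delta
\qquad\text{for all }g\in\cS_\beta\text{ and }|\Omega|\le\beta .
\]
\end{lemma}

\begin{proof}
It suffices to obtain the bound with $C\delta$ in place of $\delta<1$. Let $N$
run over the powers of two from a large constant $N_0$ to the first one with
$N^{20}\ge n$. Define sets of scalar functions
\[
\cQ_N=\{q:\|q\|_2\le N,\ \|q\|_1\le N^{-19},\ \|\check q\|_\infty\le N^4\},
\qquad\cQ=\sum_N\cQ_N .
\]

\emph{Step 1: $U$ flattens $\cQ$.} We claim that for $N_0$ and $M$ large,
w.h.p.,
\begin{equation}\label{eq:flat}
\|(|Uq|-M)_+\|_2\le\delta/2\qquad\text{for all }q\in\cQ\text{ with }\|q\|_2\le1.
\end{equation}
By Lemma \ref{lem:maurey}, $\cQ_N$ has a $1/N$-net of size $\exp(CnN^{-18})$. At
a cost $2/N_0$ we may assume that $q=\sum q_N$ with each $q_N$ in its net, and
$\|q\|_2\le2$. Put $q_{\ge N}=\sum_{N'\ge N}q_{N'}$, so that
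$\|q_{\ge N}\|_2\le2N$. Define decreasing sets of pixels by $T_{N_0}=G$ and
\[
T_N=\bigcup_{N'\ge N}\{t:|\check q_{\ge N'}(t)|>N'^6\}\qquad(N>N_0).
\]
For $N>N_0$, Chebyshev's inequality gives $|T_N|\le8N^{-10}$. Let
$\zeta_N,\xi_N,\zeta'_N$ be obtained by restricting $\check q_{\ge N}$ to $T_N$,
$T_N\setminus T_{2N}$ and $T_{2N}$, respectively. Then $\zeta_{N_0}=q$,
$\zeta_N=\xi_N+\zeta'_N$, and $\zeta_N=0$ beyond the last scale. The bounds
$\|\check q_N\|_\infty\le N^4$ give
\[
\|\check\xi_N\|_\infty\le65N^6,\qquad\|\zeta_N'-\zeta_{2N}\|_2\le1/N,\qquad
\|\xi_N\|_2\le\|\check q\,1_{T_N\setminus T_{2N}}\|_2+3/N .
\]
In particular $\pi\sum_N\|\xi_N\|_2^2\le100$.

With $\mathsf g$ a standard complex Gaussian scalar, put
\[
\cD_\sigma(y)=\bigl(\av\E\,(|y+\sigma\mathsf g|-M)_+^2\bigr)^{1/2}.
\]
This is convex in $y$ and $1$-Lipschitz in $y$ and in $\sigma$. Condition on the
signs in $T_{2N}$. A random sign has the law of
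$\E(\sqrt\pi\,\mathsf g\mid\sgn\Re\mathsf g)$, so by Jensen's inequality we may
replace the remaining signs by independent copies of $\sqrt\pi\,\mathsf g$. Each
value of $U\xi_N$ then becomes a complex Gaussian of variance
$\pi\|\xi_N\|_2^2$. Therefore
\[
\E\,\cD_\sigma(U\zeta_N)\le\cD_{\sigma'}(U\zeta_N'),\qquad
\sigma'^2=\sigma^2+\pi\|\xi_N\|_2^2 .
\]
As a function of the remaining signs, $\cD_\sigma(U\zeta_N)$ is convex and
$65N^6/\sqrt n$-Lipschitz. By convex concentration \cite[Theorem 6.10]{BLM} it
exceeds its mean by $1/N$ with probability at most $\exp(-cnN^{-14})$.

The pair $(\xi_N,\zeta_N')$ depends only on $(q_{N'})_{N'\ge N}$, for which there
are $\exp(CnN^{-18})$ choices. Since $N_0$ is large and $nN^{-14}\ge cn^{3/10}$,
we can take a union bound over these choices, over a $1/N$-grid of
$\sigma\in[0,10]$, and over $N$. Thus w.h.p.\ we always have
$\cD_\sigma(U\zeta_N)\le\cD_{\sigma'}(U\zeta_{2N})+C/N$. Iterating gives
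$\cD_0(Uq)\le\cD_{10}(0)+C/N_0$, which proves \eqref{eq:flat}.

\emph{Step 2: the peaks of $Ug$ have low complexity.} Let $\beta\le\delta/2M$
and $g\in\cS_\beta$. We treat each component of $g$ separately. By
\eqref{eq:flat}, $|\ip q{Ug}|\le\delta$ on the intersection of $\cQ$ with the
unit ball. The polar of an intersection is the convex hull of the polars, so
there is $y$ in the polar of $\cQ$ with $\|Ug-y\|_2\le\delta$. It lies in the
polar of each $\cQ_N$. For each $N$, therefore,
\begin{equation}\label{eq:split}
y=z+z_1+z_2,\qquad\|z_1\|_\infty\le CN^{19},\qquad\|z_2\|_2\le C/N,
\end{equation}
with $\|\check z\|_1\le N^{-4}$.

Such a $z$ is a convex combination of $4n$ multiples of characters, each of
modulus $2\sqrt nN^{-4}$. If $n<N^{44}$, then $\|z\|_\infty\le N^{18}$, and we
absorb $z$ in $z_1$. Otherwise take the average $z'$ of $\lceil nN^{-44}\rceil$
independent samples from the combination. By Hoeffding's inequality, each value
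of $z-z'$ is subgaussian with scale $CN^{18}$, so some sample has
$\|(|z-z'|-N^{19})_+\|_2\le1/N$. Thus \eqref{eq:split} holds, for all components
together, with $z$ in a fixed family of size $\exp(CnN^{-44}\log N)$. This
family is $\{0\}$ if $n<N^{44}$.

\emph{Step 3: $a$ is typical on each peak.} Choose a Lipschitz $\omega\ge0$
supported in $[2^{-20},2^{20}]$ with $\sum_{j\in\Z}\omega(2^{20j}x)=1$ for
$x>0$. Write $\tau=N^{20}$ and
\[
I_N(a,y)=\av\Bigl[\omega(|y_b|/\tau)\bigl(\psi(a_b,y_b)^2-\kappa^2|y_b|^2\bigr)\Bigr].
\]
The integrand is $C\tau$-Lipschitz in $y_b$, is $C\tau^2$-Lipschitz in $a_b$,
and vanishes for $|y_b|\le2^{-20}\tau$. By \eqref{eq:split} and $\|y\|_2\le C$,
the blocks where $|y_b|$ or $|z_b|$ exceeds $2^{-20}\tau$ have measure at most
$C/\tau^2$. Hence
\[
|I_N(a,y)-I_N(a,z)|\le C\tau\bigl(N^{19}\tau^{-2}+N^{-1}\tau^{-1}\bigr)\le C/N .
\]
Keep only the $z$ in the family that satisfy this bound on the measure. For
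them, $I_N(\cdot,z)$ is $C\tau$-Lipschitz on $L^2$, and its mean given $s$ is
nonpositive by Lemma \ref{lem:gauss}. By \eqref{eq:conc} it exceeds $1/N$ with
probability at most $2\exp(-cnN^{-42})$. This beats the size of the family, and
$nN^{-42}\ge n^{1/22}$ unless the family is $\{0\}$. So w.h.p.\
$I_N(a,y)\le C/N$ for all $g$ and $N$. Summing over $N$,
\[
\|1_\Omega\,\psi(a_b,y_b)\|_2^2\le N_0^{40}|\Omega|+\kappa^2\|y\|_2^2+C/N_0 .
\]
Choose $N_0$ large, then $\beta$ small, and recall that
$\|Ug-y\|_2\le C\delta$.
\end{proof}

We use two instances. View a block $\alpha$ as the map $f\mapsto\alpha\cdot f$
from $\C^r$ to functions on the block, with operator norm $\|\alpha\|$ and
adjoint $\alpha^*z=B^{-1}\sum_j\bar\alpha(j)z(j)$. The first instance is
\begin{equation}\label{eq:psi1}
\psi(\alpha,z)=|\alpha^*z|/\max(1,\|\alpha\|),\qquad\kappa^2=2r/B .
\end{equation}
The second has $B=1$, $z\in\C^r$ and, for a suitable $\kappa$ depending on $r$,
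\begin{equation}\label{eq:psi2}
\psi(\alpha,z)=|z|-(\Re\,\bar\alpha\cdot z)_+/\max(1,|\alpha|),\qquad\kappa<1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

List the events of Lemmas \ref{lem:gauss}, \ref{lem:test} and \ref{lem:peaks}
for all admissible integers $\ell,B,R,M,1/\delta$ and the functions
\eqref{eq:psi1} and \eqref{eq:psi2}. The list is countable and does not involve
$\eta$. It suffices to show that for some $m$, the first $m$ events imply the
conclusion whenever $n\ge m$ and $\eta\le1/m$.

Suppose not. Then there is a sequence of counterexamples with $n\to\infty$ and
$\eta\to0$ along which each listed event eventually holds. All limits below are
along this sequence, and we pass to subsequences freely. Let
\[
H=FW(X-X_0)W^*F^*/\|X-X_0\|_* .
\]
We regard $H$ as an operator on $L^2$, so its kernel $H(k,l)$ is $n$ times its
matrix entry. Put $\diag H(k)=H(k,k)$, and let $yz^*$ be the operator with
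kernel $y(k)\bar z(l)$. Then $\|\diag H\|_1\le\|H\|_*$ for every operator. Let
$\Phi_l$ multiply $\check y$ by $\varphi_l$. Our assumption is that
\begin{equation}\label{eq:contra}
\|H\|_*=1,\qquad
\|\diag(e^{i\eta^2\Phi_l}He^{-i\eta^2\Phi_l})\|_2\le\eta^4\quad(0\le l\le2r).
\end{equation}

Let $\Pi=\sum_pa_pa_p^*$, $h_p=(I-\Pi/2)Ha_p$ and $h=(h_1,\dots,h_r)$. Then
$\|h\|_2\le1$ and
\[
H=\sum_p(a_ph_p^*+h_pa_p^*)+Z,\qquad
Z=(I-\Pi)H(I-\Pi)=\sum_i\lambda_iy_iy_i^*,
\]
with $\|y_i\|_2=1$, $\lambda_i\ge0$ and $\sum\lambda_i\le1$. We shall show that
$\Tr Z\to0$ and $\|h\|_2\to0$, contradicting \eqref{eq:contra}. We have
\begin{align}
\diag H&=2\Re(\bar a\cdot h)+\diag Z,\label{eq:diag}\\
J_H:=\Im\diag(UH)&=\Im(\bar a\cdot Uh+\bar h\cdot Ua)+\sum_i\lambda_iJ(y_i).
\label{eq:J}
\end{align}
By Lemma \ref{lem:test}(i), $|a|^2$ and $|Ua|^2$ are uniformly integrable. So is
$\diag Z$, by \eqref{eq:diag} and Cauchy--Schwarz. So is $J_H$, because the last
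sum in \eqref{eq:J} is at most $(\diag Z)^{1/2}(\diag UZU)^{1/2}$ in modulus.

\medskip\noindent\emph{Step 1: the local entries are small and $J_H$ has a
sign.} Taylor expansion in trace norm turns \eqref{eq:contra} into
$\|\diag[\Phi_l,H]\|_1\le10\eta^2$. The operator
$\Phi_{2j}+i\Phi_{2j-1}+\eta U1_{j=r}$ is translation by $js$. Hence, in $L^1$,
\begin{equation}\label{eq:div}
H(k+js,k)-H(k,k-js)=2i\eta J_H(k)\,1_{j=r}+O(\eta^2),\qquad1\le j\le r .
\end{equation}
Let $H_k$ and $Z_k$ be the restrictions of the kernels to
$\{k,\dots,k+rs\}^2$. Write the off-diagonal part of $H_k$ as
$\Gamma_k+\theta_k\Lambda$, where $\theta_k=\Im H(k+rs,k)$. Thus $\Gamma_k$ is
Hermitian, with zero diagonal and real corners. With $P=2\cdot r!$, summing
\eqref{eq:div} gives, in $L^1$,
\begin{equation}\label{eq:period}
\Gamma_{k+Ps}-\Gamma_k=O(\eta^2),\qquad\theta_{k+Ps}-\theta_k=O(\eta).
\end{equation}
Since $v_k^*H_kv_k=v_k^*Z_kv_k\ge0$, we also have
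\begin{equation}\label{eq:pos}
v_k^*\Gamma_kv_k+\sigma_k\theta_k\ge-O(\eta^4).
\end{equation}

We claim that $\Gamma_k/\eta\to0$ in measure. Take $k$ uniformly at random. Along
a subsequence,
\[
\Bigl(\frac{\Gamma_k}{\eta+\|\Gamma_k\|},\
\frac{\theta_{k+Ps}-\theta_k}{\eta+\|\Gamma_k\|},\ (a(k+js))_{j\in\Z}\Bigr)
\longrightarrow(\Theta,\Delta,\gamma)
\]
in law, with $\E|\Delta|<\infty$. By \eqref{eq:period}, the law of
$(\Theta,\gamma)$ is unchanged when $\gamma$ is shifted by $P$. The shift is
ergodic, so $\Theta$ is independent of $\gamma$. The limiting vectors $v_0,v_P$
are independent and uniform. By \eqref{eq:pos}, on the event
$\sigma_0<0<\sigma_P$,
\[
\Delta\ge-\frac{v_0^*\Theta v_0}{|\sigma_0|}-\frac{v_P^*\Theta v_P}{\sigma_P}.
\]
If $\Theta\ne0$, some unit vector $v$ supported on the two indices of a nonzero
entry has $v^*\Theta v<0$ and $v^*\Lambda v=0$. (For the corner, use that the
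entry is real.) If $\Lambda v=0$, make the zeroth coordinate of $v$ slightly
nonzero. Then $v$ is a regular zero of $v^*\Lambda v$ on the sphere, so
$(1/\sigma_P)_+$ is not integrable near $v$. Restricting to $\sigma_0<-1/2$, we
get $\E(\Delta_+\mid\Theta)=\infty$. Thus $\Theta=0$ almost surely, which is the
claim.

Now \eqref{eq:pos} gives $\theta_k\sgn\sigma_k\ge-o(\eta)$ in measure. In the
limit, the signs of $\sigma_k,\sigma_{k+Ps},\dots$ are independent and fair, so
in a long enough run both occur with probability close to one. By
\eqref{eq:period}, $\theta_k\to0$ in measure. Moreover, on the support of $\nu$,
\eqref{eq:signs} gives $\theta_k-\theta_{k-rs}\ge-o(\eta)$ in measure. Using
\eqref{eq:div} and uniform integrability, we conclude that
\begin{equation}\label{eq:step1}
H_k\to0\ \text{ in measure},\qquad\|(\nu J_H)_-\|_1\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: the error is slow or concentrated.} By
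\eqref{eq:step1}, $v_k^*Z_kv_k\to0$ in measure, and so does $Z_kv_k$ since
$Z_k\succeq0$. We have $H_kv_k=A_kh_{[k]}^*v_k+Z_kv_k$, where $h_{[k]}$ has rows
$h(k),\dots,h(k+rs)$. Gaussian matrices have full rank, so
$v_k^*h_{[k]}\to0$ in measure.

Fix $B>r$, and let $E_B$ project each $y_b$ onto the range of $a_b$. On a block,
consider the quadratic form $\sum_k|v_k^*y_{[k]}|^2$, summed over the windows
inside it. For Gaussian rows its kernel is almost surely the range of $a_b$:
each window of $y$ must equal $A_kf_k$, and consecutive windows share $r$
independent rows, so $f_k$ is constant. By Lemma \ref{lem:gauss}, the inverse of
its least nonzero eigenvalue is bounded in measure. Since $\diag Z$ is uniformly
integrable,
\begin{equation}\label{eq:proj}
\sum_i\lambda_i\|(I-E_B)y_i\|_2^2\to0,\qquad(I-E_B)h_p\to0\ \text{ in measure}.
\end{equation}

Along a subsequence there are thresholds $L\to\infty$ such that
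$y_i'=y_i1_{|y_i|\le L}$ and $h'=h1_{|h|\le L}$ have uniformly integrable
squares, the former for the measure $\lambda_i\,dk$ on pairs $(i,k)$. (Make the
squared mass on each level set $\{j-1<|\cdot|\le j\}$ converge, and let $L$ grow
slowly.) The remainders $y_i''$ and $h''$ lie in $\cS_{1/L}$. The union
$\Omega_i$ of the blocks meeting the support of $y_i''$ has measure at most
$B/L^2$, so $\sum\lambda_i\|1_{\Omega_i}y_i'\|_2^2\to0$. It follows that the
first limit in \eqref{eq:proj} holds for $y_i'$ and for $y_i''$ separately. The
second holds for $h_p'$, and in $L^2$.

Let $T_B$ act on blocks as $a_ba_b^*/\max(1,\|a_b\|^2)$. It is a self-adjoint
contraction, and differs from $E_B$ on a block by at most $2\|a_b^*a_b-I\|$. For
large $B$ this is small on most blocks. By uniform integrability of $\diag Z$,
\begin{equation}\label{eq:TB}
\lim_{B\to\infty}\limsup\sum_i\lambda_i
\bigl(\|(I-T_B)y_i'\|_2+\|(I-T_B)y_i''\|_2\bigr)=0,
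\end{equation}
and the same holds for $a_p$ and $h_p'$. Put
\[
H'=\sum_p(a_ph_p'^*+h_p'a_p^*)+\sum_i\lambda_iy_i'y_i'^*=\sum_jd_jx_jx_j^*,
\]
where the $x_j$ are the vectors $y_i'$ and $(a_p\pm h_p')/2$. Then
$\|x_j\|_2\le1$ and $\sum|d_j|\le4r+1$. If $|y|\le M_1$, then $T_By=a\cdot f$
with $|f|\le M_1$. So we truncate $x_j$ at a large constant $M_1$, apply $T_B$,
and replace $a$ by $a^M$ with $M$ much larger than $M_1$. This shows that
\begin{equation}\label{eq:slow}
\lim_{M\to\infty}\limsup_{B\to\infty}\limsup\sum_j|d_j|\dist(x_j,\cY_{B,M})=0,
\end{equation}
and likewise for $\dist(a_p,\cY_{B,M})$.

\medskip\noindent\emph{Step 3: the slow part vanishes.} For some $g_i$ with
$|g_i|=|y_i''|$,
\[
\|\bar y_i''\,Uy_i''\|_1=\ip{y_i''}{Ug_i}
\le\|(I-T_B)y_i''\|_2+\|1_{\Omega_i}T_BUg_i\|_2 .
\]
By Lemma \ref{lem:peaks} with \eqref{eq:psi1}, the last term is at most
$\sqrt{2r/B}+o(1)$, uniformly in $i$. With \eqref{eq:TB} this gives
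$\sum\lambda_i\|J(y_i'')\|_1\to0$.

Fix $R\ge1$ and $\varepsilon>0$. Choose $M$, then $B$, so that the distances in
\eqref{eq:slow} are eventually at most $\varepsilon$ and Lemma \ref{lem:test}
applies with $\delta\le\varepsilon$. Let $\tilde x_j$ be the nearest point of
$\cY_{B,M}$ to $x_j$; it has norm at most one. We claim that eventually, for
every test function $\mu$ of that lemma,
\begin{equation}\label{eq:reduce}
\av(\mu J_H)=\sum_jd_j\av\bigl(\mu J(\tilde x_j)\bigr)+O(R\varepsilon).
\end{equation}
Replacing $x_j$ by $\tilde x_j$ costs $O(R\varepsilon)$, and the terms
$J(y_i'')$ have just been treated. What remains of \eqref{eq:J} are the mixed
terms $\Im(\bar g\,Uy+\bar y\,Ug)$, with $(y,g)=(a_p,h_p'')$ or $(y_i',y_i'')$.
Replace $y$ by its nearest point in $\cY_{B,M}$, again at total cost
$O(R\varepsilon)$. The averages against $\mu$ are then the imaginary parts of
$\ip{Uy}{\mu g}$ and $\ip g{U(\mu y)}$. These are $O(R\varepsilon)$ by Lemma
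\ref{lem:test}(i), which proves \eqref{eq:reduce}.

First take $\mu=\nu$. As $\varepsilon$ is arbitrary, Lemma \ref{lem:test}(iii)
gives $\av(\nu J_H)\to0$. Together with the sign information in
\eqref{eq:step1}, this yields
\begin{equation}\label{eq:hidden}
\|\nu J_H\|_1\to0 .
\end{equation}
Next let $\tilde H=\sum d_j\tilde x_j\tilde x_j^*$ and
$z=\tilde Ha_p/(4r+1)$. By absolute convexity $z\in\cY_{B,M}$, and
$\|z\|_2\le1$. For $\mu=\mu_{p,z}$ the left side of \eqref{eq:reduce} tends to
zero by \eqref{eq:hidden}. By Lemma \ref{lem:test}(iv), the right side is
\[
\frac{c_M}{2(4r+1)}\|\tilde Ha_p\|_2^2+O(R^{-1}+R\varepsilon).
\]
Letting $\varepsilon\to0$ and then $R\to\infty$, we obtain $\|H'a_p\|_2\to0$.

By Lemma \ref{lem:test}(i), $\Pi y_i''\to0$ uniformly in $i$, and
$\Pi h_p''\to0$. Hence $\Pi H\Pi=\Pi H'\Pi+o(1)\to0$. Since
$\Tr H=\av\diag H\to0$, it follows that $\Tr Z\to0$. Consequently
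$Ha_p=H'a_p+h_p''+o(1)$ in $L^2$, so that $h=h''+o(1)$ and $\|h\|_1\to0$.

\medskip\noindent\emph{Step 4: the concentrated part vanishes.} Since
$\Tr Z\to0$, $\|h\|_1\to0$ and $|Ua|^2$ is uniformly integrable, \eqref{eq:J}
and \eqref{eq:hidden} give $\|\nu\Im(\bar a\cdot Uh)\|_1\to0$. By Lemma
\ref{lem:test}(ii), $\|Uh\|_1\to0$. We may therefore apply Lemma
\ref{lem:peaks} with \eqref{eq:psi2}, $g=Uh$ and $\Omega=\{|h|>1\}$. Here
$Ug=h$, and both $|\Omega|$ and $\|1_{\Omega^c}h\|_2^2$ are at most $\|h\|_1$.
Since $|h|\le\psi(a,h)+(\Re\,\bar a\cdot h)_+$, we get
\[
\|h\|_2\le\kappa\|h\|_2+\|(\Re\,\bar a\cdot h)_+\|_2+o(1).
\]
By \eqref{eq:diag}, $2\Re(\bar a\cdot h)\le\diag H$, which tends to zero in
$L^2$. As $\kappa<1$, we conclude that $\|h\|_2\to0$. Thus $\|H\|_*\to0$, a
contradiction.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $M_1$ be the first mask and put $a=\sqrt nFM_1WX_V$. Fix $\tau<1/(2C)$. Each
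$a(k)$ is a sum of independent centered vectors of size $O(n^{-1/2})$, with
covariance at most the identity. By the central limit theorem,
$\E(\tau-|a(k)|)_+\ge c(\tau)>0$ for large $n$, uniformly in the mask. The bound
\eqref{eq:conc} still applies. So with probability tending to one there are
$r^2+1$ frequencies at which $|a(k)|\le\tau$. The same is true in the Haar case,
with the first basis in place of $FM_1$.

The tangent space at $X_0$ to the positive matrices of rank $r$ has real
dimension $2rn-r^2$. It therefore contains some $H\ne0$ on which the other
$2rn-r^2-1$ measurements vanish. As in \eqref{eq:diag}, the first pattern of $H$
is $2n^{-1}\Re(\bar a\cdot h)$ for some $h$ with $\|h\|_2\le\|H\|_*$. Hence
\[
\sqrt n\,\|\cA(H)\|_{\ell_2}\le2\tau\|H\|_*<\|H\|_*/C .
\]
A smooth curve of positive rank-$r$ matrices through $X_0$ with tangent $H$
violates \eqref{eq:stable} near $X_0$.\qed

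\section{Discussion}

For incoherent objects, the number of patterns needed for dimension-free
stability is the same for PhaseLift as for the best possible method. It is three
for a coherent field, and each further mode costs two more.

The result has three limitations. First, the compactness argument gives no
numerical value for $\eta_0$, and we make no claim that these masks are
competitive at practical sizes. A quantitative proof would also show how the
stability depends on $K$ and $r$. Second, the object is fixed before the masks
are drawn. Three bases cannot distinguish all pure states \cite{CHST}, so a
guarantee for all objects at once requires more patterns. Third, our masks are
strongly correlated by design. The experiments with reweighting in \cite{CESV},
and the predictions of \cite{MLKZ} for related ensembles, suggest that three
independent masks also allow efficient recovery. Our argument does not address
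that question.

\begin{thebibliography}{99}\small

\bibitem{BDK} C.~H. Baldwin, I.~H. Deutsch and A.~Kalev. Strictly-complete
measurements for bounded-rank quantum-state tomography. \emph{Phys. Rev. A} 93,
2016.

\bibitem{BCM} A.~S. Bandeira, Y.~Chen and D.~G. Mixon. Phase retrieval from
power spectra of masked signals. \emph{Inf. Inference} 3, 2014.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{CJWX} J.-F. Cai, Z.~Jin, T.~Wu and R.~Xia. Stable recovery and benign
overparameterized landscapes for phase retrieval from coded diffraction
patterns. arXiv:2609.30825, 2026.

\bibitem{CESV} E.~J. Cand\`es, Y.~C. Eldar, T.~Strohmer and V.~Voroninski. Phase
retrieval via matrix completion. arXiv:1109.0573, 2011; \emph{SIAM J. Imaging
Sci.} 6, 2013.

\bibitem{CL} E.~J. Cand\`es and X.~Li. Solving quadratic equations via PhaseLift
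when there are about as many equations as unknowns. \emph{Found. Comput. Math.}
14, 2014.

\bibitem{CLS} E.~J. Cand\`es, X.~Li and M.~Soltanolkotabi. Phase retrieval from
coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 39, 2015.

\bibitem{CSV} E.~J. Cand\`es, T.~Strohmer and V.~Voroninski. PhaseLift: exact
and stable signal recovery from magnitude measurements via convex programming.
\emph{Comm. Pure Appl. Math.} 66, 2013.

\bibitem{CHKST} C.~Carmeli, T.~Heinosaari, M.~Kech, J.~Schultz and A.~Toigo.
Efficient pure state quantum tomography from five orthonormal bases.
arXiv:1604.02970, 2016.

\bibitem{CHST} C.~Carmeli, T.~Heinosaari, J.~Schultz and A.~Toigo. How many
orthonormal bases are needed to distinguish all pure quantum states?
\emph{Eur. Phys. J. D} 69, 2015.

\bibitem{DH} L.~Demanet and P.~Hand. Stable optimizationless recovery from
phaseless linear measurements. \emph{J. Fourier Anal. Appl.} 20, 2014.

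\bibitem{Gowers} W.~T. Gowers. Decompositions, approximate structure,
transference, and the Hahn--Banach theorem. \emph{Bull. London Math. Soc.} 42,
2010.

\bibitem{GKK} D.~Gross, F.~Krahmer and R.~Kueng. Improved recovery guarantees
for phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon.
Anal.} 42, 2017.

\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of
subsampled Fourier matrices. \emph{Proc. SODA}, 2016.

\bibitem{HL} G.~Huang and S.~Li. PhaseLift for coded diffraction patterns:
optimal sampling rate. arXiv:2608.02450, 2026.

\bibitem{HWZ} M.~Huang, J.~Wen and R.~Zhang. Recovery performance of PhaseLift
for phase retrieval from coded diffraction patterns. arXiv:2509.10300, 2025.

\bibitem{JEH} K.~Jaganathan, Y.~C. Eldar and B.~Hassibi. Phase retrieval with
masks using convex optimization. \emph{Proc. IEEE ISIT}, 2015.

\bibitem{KP} M.~I. Kadec and A.~Pe{\l}czy\'nski. Bases, lacunary sequences and
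complemented subspaces in the spaces $L_p$. \emph{Studia Math.} 21, 1962.

\bibitem{MLKZ} A.~Maillard, B.~Loureiro, F.~Krzakala and L.~Zdeborov\'a. Phase
retrieval in high dimensions: statistical and computational phase transitions.
arXiv:2006.05228, 2020.

\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical
Compact Groups}. Cambridge University Press, 2019.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier
and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.

\bibitem{SSW} T.~Scharnhorst, J.~Spilecki and J.~Wright. Optimal lower bounds
for quantum state tomography. arXiv:2510.07699, 2025.

\bibitem{Teague} M.~R. Teague. Deterministic phase retrieval: a Green's function
solution. \emph{J. Opt. Soc. Am.} 73, 1983.

\bibitem{Vogt} A.~Vogt. Position and momentum distributions do not determine the
quantum mechanical state. In \emph{Mathematical Foundations of Quantum Theory},
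Academic Press, 1978.

\bibitem{Vor} V.~Voroninski. Quantum tomography from few full-rank observables.
arXiv:1309.7669, 2013.

\end{thebibliography}
\end{document}
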